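\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\id}{\mathbf{1}}

\title{Relatively Smart Learning with Optimal Factors:\\ ERM, Label Noise, and a Single Oracle Call}
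\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is relatively $(\alpha,\sigma)$-smart if, on every marginal, $\sigma(m,\eta)$ samples bring its error down to $\alpha\epsilon+\eta$, where $\epsilon$ is any $m$-sample guarantee that can be certified from unlabeled data. Dughmi and Pour \cite{DP26b} proved that in realizable binary classification, Empirical Risk Minimization (ERM) is relatively $(128,O(m^2/\eta))$-smart.

Our main result determines the exact factor: every proper consistent learner is relatively $(2,O(m^2/\eta))$-smart. Both parameters are optimal. The statement fails for every $\alpha<2$ whatever the sample size, and at $\alpha=2$ it requires $\Omega(m^2/\eta)$ samples. The proof resamples part of a ghost sample from the training set without changing its distribution, and controls the resulting dependence by an entropy argument.

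We then drop the assumptions of realizability and binary labels. For a finite label set $\Y$ and arbitrary label noise, ERM has excess error at most $2\epsilon+\eta$ after $O(m^2/\eta+m\ln|\Y|/\eta^2)$ samples, even though $\epsilon$ is certified only for noiseless data.

Finally, for binary labels, one call to an agnostic ERM oracle per prediction attains the factor $1$, with these same sample sizes in both settings. No learner has a smaller factor, and none attains the factor $1$ with $o(m^2/\eta)$ samples, labeled or unlabeled.
\end{abstract}

\section{Introduction}

A learner that knows the marginal distribution of the data can tailor its strategy to it \cite{BI91}. Smart learning \cite{DS11} asks for one supervised learner that does nearly as well on all marginals, which is impossible in general \cite{DKRZ94,DSS13}. Dughmi and Pour \cite{DP26a} showed that the goal becomes attainable if a tailored learner is credited only with guarantees that can be certified from its unlabeled sample. They call a learner that competes with all such guarantees \emph{relatively smart}. Its quality is measured by the factor $\alpha$ that it loses in error, and by the number $\sigma(m,\eta)$ of samples that it needs to match an $m$-sample guarantee up to an additive $\eta$.

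Their two papers give three learners with $\sigma=O(m^2/\eta)$. The One-Inclusion Graph learner has $\alpha=e$ \cite[Theorem 3.2]{DP26a}. A learner that solves a minimax problem on the pooled sample has $\alpha=1$ \cite[Theorem 4.3]{DP26b}. Neither comes with an efficient implementation. The third learner is ERM, for which they prove $\alpha=128$ \cite[Theorem 3.1]{DP26b}. This last guarantee is empty once the certified error reaches one percent, so it leaves the real cost of using ERM undetermined.

\begin{question}
What is the smallest factor with which ERM is relatively smart, and how many samples does that factor require?
\end{question}

All three results assume noiseless binary labels. A certificate makes no promise about noisy data, and the learner behind it may be useless on such data.

\begin{question}
Does ERM still compete with certifiable error rates when the labels are arbitrary?
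\end{question}

There is also a gap between ERM and the minimax learner. Oracle-efficient learners provably cannot match the label complexity of the latter \cite[Theorem 5.2]{DP26b}, and one might expect a similar barrier for its error.

\begin{question}
Can an oracle-efficient learner be relatively smart with $\alpha=1$?
\end{question}

\subsection{Results and Techniques}

\paragraph{The factor for ERM is two.}
Every proper consistent learner is relatively $(2,O(m^2/\eta))$-smart (Theorem~\ref{thm:main}). Symmetrization gives the leading term $2\epsilon$, but it leaves a fluctuation of order $\sqrt{m/n}$ at sample size $n$. The standard way to remove such a term enlarges the leading constant. Most of our work goes into removing it at no such cost. The constant hidden in $O(m^2/\eta)$ is large and we have not optimized it. We therefore also prove the explicit guarantee $(3,\lceil 3m^2/\eta\rceil)$, which improves both entries of the pair $(128,\lceil256(m+1)^2/\eta\rceil)$ in \cite{DP26b}.

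\paragraph{Noiseless certificates control noisy learning.}
With any finite label set and any label noise, the excess error of ERM is at most twice the certified noiseless error plus $\eta$, once it has $m^2/\eta+8m\ln|\Y|/\eta^2$ samples (Theorem~\ref{thm:agnostic}). The reason is that a certificate forces uniform convergence.

\paragraph{One oracle call gives the factor one.}
Randomize part of the training labels, run ERM, and break ties at the test point with a fair coin. For binary labels this learner has $\alpha=1$, with blowup $O(m^2/\eta)$ on realizable data and $O(m^2/\eta+m/\eta^2)$ on arbitrary data (Theorem~\ref{thm:playout}). As a consequence, the best certifiable error and the Rademacher complexity have the same limit on every marginal.

\paragraph{Matching lower bounds.}
The factor $2$ for ERM with worst-case tie-breaking and the factor $1$ for general learners cannot be lowered, and each requires $\Omega(m^2/\eta)$ samples. With noisy labels, $\Omega(m/\eta^2)$ samples are also required unless $\eta$ is exponentially small in $m$ (Theorem~\ref{thm:lower}).

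\subsection{Related Work}

\paragraph{Relatively smart learning.}
The closest work is \cite{DP26b}. We keep the first step of its proof, which transfers a certificate to empirical distributions, and replace its packing argument. Covering a class by running a learner on all labelings of one sample is an idea from \cite{BI91}. Hopkins, Kane, Lovett and Mahajan \cite{HKLM22} use it to reduce agnostic to realizable learning, whereas we use it only in the analysis of ERM. Theorem 4.1 of \cite{DP26a} excludes a blowup of $O_\eta(m^{2-\beta})$ for every constant factor. Our bounds of order $m^2/\eta$ concern the optimal factors, where they are tight in both $m$ and $\eta$.

\paragraph{Testable and marginal-dependent learning.}
In testable agnostic learning \cite{RV23}, Gollakota, Klivans and Kothari \cite{GKK23} characterize sample complexity by Rademacher complexity up to a quadratic gap. Their lower bound uses the learner's guarantee on noisy labels, which our benchmark learner does not have. Agnostic rates whose constants depend on the marginal are studied in \cite{DHS26}.

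\paragraph{Tools.}
Conditioning on a few coordinates to weaken correlations is the pinning method of \cite{Mon08,RT12}; see also the entropy decrement argument of \cite{Tao16}. Coupling one coordinate at a time against relative entropy is due to Marton \cite{Mar86}. The factor $3$ bound uses an offset process as in \cite{LRS15}. Our oracle learner is a batch form of the minimax forecaster \cite{CFH97}, implemented by random playout as in \cite{CS11}. Its bound by Rademacher complexity comes from those papers, and our contribution is the comparison with certifiable rates. For adversarial sequences, Wu \cite{Wu26} shows that realizability does not help oracle-efficient learners to beat random playout. Our faster realizable rate relies on i.i.d.\ data.

\section{Preliminaries}

{\bf Notation.} The class is $\cH\subseteq\Y^\X$, where $\Y=\{0,1\}$ unless stated otherwise. For a marginal $\D$, let $\D_h$ be the law of $(x,h(x))$ with $x\sim\D$, and let $\sd_\D(g,h)=\PP_{x\sim\D}[g(x)\ne h(x)]$. The empirical distribution of a sequence $U$ is $\D_U$, and $\sd_U$ abbreviates $\sd_{\D_U}$. We write $L(g,P)$ and $L(g,S)$ for the zero-one error of $g$ on a distribution $P$ and on a labeled sample $S$. A proper consistent learner returns a member of $\cH$ with no training error. As in \cite{DP26b}, learners may be randomized, and we assume the usual measurability conditions. Constants in $O(\cdot)$ are absolute.

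Entropy $\Ent$, mutual information $\MI$ and relative entropy $\KL$ are in nats. For laws $\mu,\nu$ on a finite set and an event $E$, we have $(\sqrt{\mu(E)}-\sqrt{\nu(E)})^2\le\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2\le\KL(\mu\|\nu)$. Hence
\begin{equation}\label{eq:hel}
\mu(E)\le2\nu(E)+2\KL(\mu\|\nu)\qquad\text{and}\qquad \nu(E)\le2\mu(E)+2\KL(\mu\|\nu).
\end{equation}
The symbols $\rho_i$ denote independent uniform signs. Massart's lemma says that for a finite set $A\subseteq[-1,1]^n$, we have $\E\max_{w\in A}\frac1n\sum_i\rho_iw_i\le\sqrt{2\ln|A|/n}$.

\subsection{Relatively Smart Learning}

The error rate of a learner $\A$ is $\epsilon_\A(\D,m)=\sup_{h\in\cH}\E_{S\sim\D_h^m}L(\A(S),\D_h)$.

\begin{definition}[Certification \cite{DP26a}]
A map $\cC:\X^*\to[0,1]$ is a \emph{sound certifier} for $\A$ if $\epsilon_\A(\Q,m)\le\E_{T\sim\Q^m}\cC(T)$ for all marginals $\Q$ and all $m$. A rate $\epsilon(\cdot,\cdot)$ is \emph{certifiable} if each marginal $\D$ has a learner with a sound certifier $\cC$ such that $\E_{T\sim\D^m}\cC(T)\le\epsilon(\D,m)$ for all $m$.
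\end{definition}

\begin{definition}[Relative smartness \cite{DP26a}]
A learner $\B$ is \emph{relatively $(\alpha,\sigma)$-smart} if $\epsilon_\B(\D,\sigma(m,\eta))\le\alpha\epsilon(\D,m)+\eta$ for all certifiable $\epsilon$, all $\D$, all $m\ge1$ and all $\eta\in(0,1)$.
\end{definition}

In the upper bounds we fix $m\geq 1$ and an arbitrary learner $\A$ with a sound certifier $\cC$, and put
\[
c(\Q)=\E_{T\sim\Q^m}\cC(T).
\]
It suffices to prove bounds in terms of $c(\D)$, because the pair that witnesses a certifiable rate at $\D$ has $c(\D)\le\epsilon(\D,m)$.

\section{ERM is Relatively Smart with Factor Two}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every domain and binary class, every proper consistent learner is relatively $(2,\lceil Cm^2/\eta\rceil)$-smart. Every such learner is also relatively $(3,\lceil3m^2/\eta\rceil)$-smart.
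\end{theorem}

The proof is in Section~\ref{sec:mainproof}, and we first outline it. Say the target is the zero function, and some $h\in\cH$ vanishes on the training sample $S$ but equals $1$ on a fraction $\psi$ of an independent ghost sample $Z$. Run $\A$ with target $h$ on an even mixture of the two samples. From $m$ labels it can hardly tell which sample a point came from, so its error is about $\psi/2$ or more. The certifier can hardly tell the mixture from $\D$, so $\psi$ is at most about $2c(\D)$.

The difficulty is that $h$ depends on both samples. Its labels can therefore reveal the origin of a point with advantage $\sqrt{m/n}$, which is too much when $n\gg m^3$. To deal with this, we reveal labels of $h$ on $Z$ until $m$ further labels add little information. This discloses only $O(m)$ nats. We then flag some of the remaining ghost points and redraw them from their conditional law. Since so little was disclosed, all but $O(m)$ of the redrawn points can be taken from $S$, where $h$ vanishes. Points whose label is surely $1$ are flagged with probability $1/2$, and other points less often. This raises the error of $\A$ above $\psi/2$ in proportion to the remaining uncertainty in the labels, and the surplus pays for what the labels can still reveal.

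\subsection{Formal Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

The first three lemmas hold for any finite label set $\Y$. We begin with the birthday argument of \cite{DP26a,DP26b}; compare \cite[Theorem 6.2]{GKK23}.

\begin{lemma}\label{lem:birthday}
If $U\sim\D^N$, then $\E\,\epsilon_\A(\D_U,m)\le\E\,c(\D_U)\le c(\D)+m^2/(2N)$.
\end{lemma}
\begin{proof}
The first inequality is soundness. For the second, $m$ uniform indices in $[N]$ contain a repeat with probability at most $m^2/(2N)$, and distinct indices select a sample with law $\D^m$.
\end{proof}

The next lemma replaces $\cH$ by finitely many predictors without losing a constant factor.

\begin{lemma}\label{lem:finite}
Fix a sequence $U$ and $\lambda\ge0$. Let $(X_g)$ be uniformly bounded random variables indexed by predictors, with $X_h\le X_g+\lambda\,\sd_U(g,h)$ for all $g,h$. Then
\[
\E\sup_{h\in\cH}X_h\le\lambda\,\epsilon_\A(\D_U,m)+\sup_{|\cG|\le|\Y|^m}\E\max_{g\in\cG}X_g .
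\]
\end{lemma}
\begin{proof}
Draw $T\sim\D_U^m$ and the random seed of $\A$, independently of $(X_g)$. Let $T_h$ be $T$ labeled by $h$, and let $\cG=\{\A(T_h):h\in\cH\}$, so that $|\cG|\le|\Y|^m$. Every $h\in\cH$ satisfies $X_h\le\max_{g\in\cG}X_g+\lambda\,\sd_U(\A(T_h),h)$. Averaging over $T$ and the seed alone gives $X_h\le\E_\cG\max_{g\in\cG}X_g+\lambda\,\epsilon_\A(\D_U,m)$. Now take the supremum over $h$ and then the expectation.
\end{proof}

\begin{lemma}\label{lem:double}
Let $P$ be any distribution on $\X\times\Y$ with marginal $\D$. For independent $S,S'\sim P^n$,
\begin{align}
\E\sup_{h\in\cH}\big[L(h,S')-L(h,S)\big]&\le2c(\D)+\frac{m^2}{2n}+\sqrt{\frac{2m\ln|\Y|}{n}},\label{eq:slow}\\
\E\sup_{h\in\cH}\big[L(h,S')-\tfrac32L(h,S)\big]&\le3c(\D)+\frac{3m^2}{4n}+\frac{25m\ln|\Y|}{8n}.\label{eq:offset}
\end{align}
\end{lemma}
\begin{proof}
Swapping the $i$th examples of $S$ and $S'$ whenever $\rho_i=-1$ preserves their joint law. Condition on the samples before the swaps, and let $U$ list their $2n$ unlabeled points. Let $w_i(g)$ be the loss of $g$ on the $i$th example of $S'$ minus its loss on the $i$th example of $S$.

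After the swaps, $X_g=L(g,S')-L(g,S)$ equals $\frac1n\sum_i\rho_iw_i(g)$. Apply Lemma~\ref{lem:finite} with $\lambda=2$, Massart's lemma, and Lemma~\ref{lem:birthday} with $N=2n$. This gives \eqref{eq:slow}.

For \eqref{eq:offset}, take $X_g=\frac45L(g,S')-\frac65L(g,S)$ and $\lambda=12/5$. Since $w_i(g)^2$ is at most the sum of the two losses, $nX_g\le\sum_i(\rho_iw_i(g)-w_i(g)^2/5)$. The inequality $\cosh t\le e^{t^2/2}$ then gives $\E\exp(\frac25nX_g)\le1$, so $\E\max_{g\in\cG}X_g\le5\ln|\cG|/(2n)$. Apply Lemmas~\ref{lem:finite} and~\ref{lem:birthday}, and multiply by $5/4$.
\end{proof}

Return to binary labels and fix a target $h^*\in\cH$. For independent $S\sim\D^{n_1}$ and $Z\sim\D^{n_2}$, define
\[
\psi(n_1,n_2)=\E\max\{\sd_Z(h,h^*):h\in\cH,\ h|S=h^*|S\}.
\]
This is clearly nonincreasing in $n_1$. It is nonincreasing in $n_2$ by Jensen's inequality, since an empirical mean is the average of its leave-one-out means. A proper consistent learner with $n$ samples has expected error at most $\psi(n,n)$. By \eqref{eq:offset}, $\psi(n,n)\le3c(\D)+3m^2/n$, which proves the second claim of the theorem. The first claim follows from the next statement.

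\begin{proposition}\label{prop:ghost}
There is an absolute constant $C$ such that $\psi(n,n)\le2c(\D)+Cm^2/n$ for all $n\ge1$.
\end{proposition}

The rest of this section proves the proposition.

\paragraph{Reductions.}
By monotonicity it suffices to show that $\psi:=\psi(21n,n)\le2c(\D)+O(m^2/n)$ for all $n$. Let $C_0\geq 4$ be a large absolute constant. If $n\le C_0m^3$, then $\sqrt{m/n}\le\sqrt{C_0}\,m^2/n$ and \eqref{eq:slow} is enough. So assume $n>C_0m^3$.

We may assume $h^*\equiv0$, by adding $h^*$ modulo $2$ to all hypotheses and to the input labels and predictions of $\A$. We may also assume that $\D$ has finite support. For a general $\D$, apply the finite case to $\D_U$ with $U\sim\D^N$, average over $U$, use Lemma~\ref{lem:birthday}, and let $N\to\infty$. The averaged left side tends to $\psi$, because $22n$ uniform indices in $[N]$ are distinct with probability tending to one.

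Let $Z=(Z_1,\dots,Z_n)$, and split $S$ into blocks $S_1,\dots,S_n$ of $21$ points each. Choose a maximizer $h$ in the definition of $\psi$ as a function of $S$ and of the multiset underlying $Z$. Put $y_j=h(Z_j)$. Then $h$ vanishes on $S$, the pairs $(Z_j,y_j)$ are exchangeable, and $\E y_j=\psi$.

\paragraph{Revealing labels.}
For $0\le j<n$, let $B_j=(Z_l,y_l)_{l\le j}$ and $e_j=\Ent(y_{j+1}\mid B_j,Z_{j+1})$. By exchangeability, $1>e_0\ge e_1\ge\dots\ge0$. Let $k$ be the least nonnegative multiple of $m$ with
\begin{equation}\label{eq:stop}
e_k-e_{k+m}\le e_k^{3/2}/64+2m/n .
\end{equation}
Such a $k\le n/2$ exists, since otherwise the sequence would drop by more than $1$ in total. Note that $k$ is deterministic. Set $B=B_k$, $J=\{k+1,\dots,n\}$ and $M=|J|\ge n/2$. For $j\in J$ define
\[
q(x)=\PP[y_j=1\mid B,Z_j=x],\qquad q_j=q(Z_j),\qquad s=\E[q_j(1-q_j)],
\]
with $q(x)=0$ if the conditioning event is null. The function $q$ depends on $B$. Neither $q$ nor $s$ depends on $j$, and $\E q_j=\psi$.

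\begin{lemma}\label{lem:pin}
We have $\MI(B;Z_J,S)\le128m$ and $e_k-e_{k+m}\le s/16+2m/n$.
\end{lemma}
\begin{proof}
Each multiple $j<k$ of $m$ violates \eqref{eq:stop}, so
$e_j^{3/2}\le64(e_j-e_{j+m})\le128\sqrt{e_j}\,(\sqrt{e_j}-\sqrt{e_{j+m}})$.
Thus $e_j\le128(\sqrt{e_j}-\sqrt{e_{j+m}})$ for these $j$. Monotonicity and telescoping give $\sum_{j=0}^{k-1}e_j\le128m$. As $Z_{\le k}$ is independent of $(Z_J,S)$,
\[
\MI(B;Z_J,S)\le\Ent(y_{\le k}\mid Z_{\le k})\le\sum_{j=0}^{k-1}e_j\le128m .
\]
For $t\le1/2$ the binary entropy satisfies $\Ent_2(t)\le t\ln(e/t)$, and $\sqrt t\,\ln^{3/2}(e/t)\le3^{3/2}/e<2$. By symmetry, $\Ent_2(t)^{3/2}\le4t(1-t)$ on $[0,1]$. Since $e_k=\E\,\Ent_2(q_j)$, Jensen's inequality gives $e_k^{3/2}\le4s$. Substitute this in \eqref{eq:stop}.
\end{proof}

\paragraph{Resampling from the training set.}
Let $p(x)=(1+q(x))/4\in[\frac14,\frac12]$. Given $(S,Z)$, draw independent flags $\xi_j\sim\mathrm{Bernoulli}(p(Z_j))$ for $j\in J$. Let $F=\{j:\xi_j=1\}$ and $W=(B,Z_J,\xi)$. Let $\mu$ be the conditional law of $Z_F$ given $(B,\xi,Z_{J\setminus F})$. It is exchangeable, because the pairs $(Z_j,\xi_j)_{j\in J}$ are exchangeable given $B$. Let $\pi$ be the distribution proportional to $p(x)\D(x)$, so that $\D/2\le\pi\le2\D$.

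We need the following coupling, which is proved in Appendix~\ref{app:coupling}.

\begin{lemma}\label{lem:coupling}
Let $\D,\pi$ be distributions on a finite set $\Omega$ with $\D/2\le\pi\le2\D$. Any laws $\mu$ on $\Omega^f$ and $\nu$ on $(\Omega^{21})^f$ have a coupling $(X,S)$ in which the expected number of $j$ such that $X_j$ does not occur in the block $S_j$ is at most $2\KL(\mu\|\pi^f)+2\KL(\nu\|\D^{21f})$.
\end{lemma}

\begin{lemma}\label{lem:resample}
We have $\E\,\KL(\mu\|\pi^F)\le128m$. Moreover, there is a random sequence $Z'=(Z'_j)_{j\in J}$, equal to $Z_J$ outside $F$, such that:
\begin{enumerate}
\item[(i)] given $W$, the law of $Z'_F$ is $\mu$;
\item[(ii)] given $(W,S)$, the law of $Z'_F$ is exchangeable;
\item[(iii)] $\E|\{j\in F:h(Z'_j)=1\}|\le256m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $B$, compare $(Z_J,\xi)$ with a reference pair in which the points have law $\D^J$ and are flagged by the same rule. The expected relative entropy between the two pairs is $\MI(B;Z_J)$. In the reference pair, the flagged points have law $\pi^F$ given the flags and the other points. The chain rule therefore gives $\E\,\KL(\mu\|\pi^F)\le\MI(B;Z_J)$.

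Let $\nu$ be the law of the blocks $(S_j)_{j\in F}$ given $W$. The flags are independent of $S$ given $(B,Z_J)$, and discarding blocks does not increase relative entropy. Hence $\E\,\KL(\nu\|\D^{21|F|})\le\MI(S;B,Z_J)=\MI(B;S\mid Z_J)$. The two bounds add up to $\MI(B;Z_J,S)\le128m$.

Given $W$, couple $\mu$ and $\nu$ by Lemma~\ref{lem:coupling}. Draw $X$ from this coupling conditionally on the actual blocks, and let $Z'_F$ be a uniformly random permutation of $X$. Then (ii) holds, and (i) holds because $\mu$ is exchangeable. Property (iii) holds because $h$ vanishes on $S$.
\end{proof}

By (i), the triple $(B,\xi,Z')$ has the same law as $(B,\xi,Z_J)$. In particular $Z'\sim\D^M$, and
\begin{equation}\label{eq:flags}
\text{given $(B,Z')$, the flags $\xi_j$ are independent with means $p(Z'_j)$.}
\end{equation}

\paragraph{Applying soundness.}
Run $\A$ on the marginal $\D_{Z'}$ with target $h$. By Lemma~\ref{lem:birthday}, its expected error is at most $c(\D)+m^2/(2M)$. Its training and test points are selected by $m+1$ uniform indices in $J$. Conditioning these indices to be distinct changes the error by at most $\binom{m+1}{2}/M$. By (iii), replacing each label $h(Z'_j)$ with $y'_j=(1-\xi_j)y_j$ changes it by at most a further $256m(m+1)/M$.

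Accordingly, let $T$ be a uniform $m$-tuple of distinct indices in $J$ and let $i$ be uniform in $J\setminus T$, both independent of everything else. Let $a(x)$ be the probability, over the seed, that $\A$ predicts $1$ at $x$ when trained on $(Z'_j,y'_j)_{j\in T}$. We have shown that
\begin{equation}\label{eq:sound}
\E|a(Z'_i)-y'_i|\le c(\D)+O(m^2/n).
\end{equation}

To bound the left side from below, put $\zeta_j=(\xi_j-p(Z'_j))/(1-p(Z'_j))\in[-1,1]$. Checking the two values of $\xi_i$ gives the identity
\[
|a(Z'_i)-y'_i|=(1-\xi_i)y_i+\zeta_i\,a(Z'_i)+(1-\xi_i)\,a(Z_i)\Big(\frac1{1-p(Z_i)}-2y_i\Big).
\]
The first term has mean $\E[q_i(3-q_i)/4]=\psi/2+s/4$. In the last term, $1/(1-p(Z_i))=4/(3-q_i)\ge1+q_i$. Therefore
\begin{equation}\label{eq:split}
\E|a(Z'_i)-y'_i|\ge\frac\psi2+\frac s4+\E[\zeta_i\,a(Z'_i)]+\E\big[(1-\xi_i)\,a(Z_i)(1+q_i-2y_i)\big].
\end{equation}
The last two terms measure what $\A$ learns about the flag and about the label of the test point. We show that each costs at most half of the surplus $s/4$, up to $O(m^2/n)$.

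\begin{lemma}\label{lem:flag}
If $C_0$ is large enough, then $\E[\zeta_i\,a(Z'_i)]\ge-s/8-2/n$.
\end{lemma}
\begin{proof}
Condition on $(T,B,Z',\xi_T)$. For $v\in\{0,1\}^T$, define $a_v$ like $a$ but with training labels $v$, and let
\[
X_v=\frac1{M-m}\sum_{j\in J\setminus T}\zeta_j\,a_v(Z'_j).
\]
The quantity to be bounded is $\E X_{y'_T}$. For fixed $v$, \eqref{eq:flags} shows that the summands are independent, centered and in $[-1,1]$. Let $\tau=\sqrt{8(m+1+\ln n)/n}$. As $M-m\ge n/4$, Hoeffding's inequality and a union bound give
\[
\PP\big[\max_v|X_v|>\tau\big]\le2^{m+1}e^{-n\tau^2/8}\le1/n .
\]
The labeling $v^0_j=(1-\xi_j)\id[q(Z'_j)>1/2]$, for $j\in T$, is fixed by the conditioning. Thus $\E X_{v^0}=0$.

Now remove the conditioning. Since $Z'_j=Z_j$ when $\xi_j=0$, we have $\PP[y'_T\ne v^0]\le m\,\E\min(q_j,1-q_j)\le2ms$. Hence
\[
\E X_{y'_T}=\E[X_{y'_T}-X_{v^0}]\ge-2\tau\cdot2ms-2/n .
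\]
Finally, $n>C_0m^3$ and $\ln n\le2n^{1/3}$ give $(m\tau)^2\le16/C_0+16/C_0^{2/3}$. So $4m\tau\le1/8$ for large $C_0$.
\end{proof}

\begin{lemma}\label{lem:label}
We have $\E[(1-\xi_i)\,a(Z_i)(1+q_i-2y_i)]\ge-s/8-O(m^2/n)$.
\end{lemma}
\begin{proof}
Fix $T$ and $i$. Let $\Gamma=(B,Z_i,\xi_i)$, let $\Lambda=(Z_T,y_T,\xi_T)$, and let $q'=\PP[y_i=1\mid\Gamma,\Lambda,Z'_T]$. The factor $(1-\xi_i)a(Z_i)$ lies in $[0,1]$ and is determined by $(\Gamma,\Lambda,Z'_T)$. We may therefore replace $y_i$ by $q'$ in the expectation. By \eqref{eq:hel},
\[
1+q_i-2q'=2(1-q')-(1-q_i)\ge-2\KL\big(\mathrm{Bernoulli}(q')\,\|\,\mathrm{Bernoulli}(q_i)\big).
\]
Since $q_i=\PP[y_i=1\mid\Gamma]$, the expectation is at least $-2\,\MI(y_i;\Lambda,Z'_T\mid\Gamma)$. We split this information by the chain rule.

The flags $\xi_T,\xi_i$ are independent of the labels given $(B,Z_T,Z_i)$. By exchangeability and Lemma~\ref{lem:pin},
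\[
\MI(y_i;\Lambda\mid\Gamma)=e_k-e_{k+m}\le s/16+2m/n .
\]

It remains to show that $\MI(y_i;Z'_T\mid\Gamma,\Lambda)$ is $O(m^2/n)$ on average over $(T,i)$. The unflagged coordinates of $Z'_T$ are known from $\Lambda$, and the law $\pi^{T\cap F}$ is determined by $(\Gamma,\Lambda)$. So this information is at most the expected relative entropy, with respect to $\pi^{T\cap F}$, of the law of $Z'_{T\cap F}$ given $(\Gamma,\Lambda,y_i)$. Further conditioning can only increase this expectation. Let $\mu'$ be the law of $Z'_F$ given $(W,y_T,y_i)$. Reading $0/0$ as $0$, we get
\[
\MI(y_i;Z'_T\mid\Gamma,\Lambda)\le\E\,\KL(\mu'_{T\cap F}\|\pi^{T\cap F})\le\E\Big[\frac{|T\cap F|}{|F|}\,\KL(\mu'\|\pi^F)\Big].
\]
For the second inequality, note that $(W,S)$ determines all the labels, so $\mu'$ is exchangeable by (ii). For an exchangeable law, the successive terms in the chain rule for $\KL(\cdot\|\pi^F)$ are nondecreasing.

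By (i), $\mu'$ arises from $\mu$ by conditioning on $m+1$ bits. Hence $\E[\KL(\mu'\|\pi^F)\mid W]\le\KL(\mu\|\pi^F)+m+1$. This bound does not depend on $(T,i)$, and $\E_T|T\cap F|=m|F|/M$. By Lemma~\ref{lem:resample}, the average information is at most $(129m+1)m/M=O(m^2/n)$.
\end{proof}

Substituting Lemmas~\ref{lem:flag} and~\ref{lem:label} in \eqref{eq:split}, and comparing with \eqref{eq:sound}, gives $\psi/2\le c(\D)+O(m^2/n)$. This proves Proposition~\ref{prop:ghost} and Theorem~\ref{thm:main}. \hfill$\square$

\section{ERM is Relatively Smart under Arbitrary Label Noise}

We now let the labels of our learner's data be arbitrary and leave the benchmark unchanged.

\begin{definition}
A learner $\B$ is \emph{agnostically relatively $(\alpha,\sigma)$-smart} if
\[
\E_{S\sim P^{\sigma(m,\eta)}}L(\B(S),P)\le\inf_{h\in\cH}L(h,P)+\alpha\epsilon(\D,m)+\eta
\]
for all certifiable $\epsilon$, all $m$ and $\eta$, and all distributions $P$ on $\X\times\Y$, where $\D$ is the marginal of $P$.
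\end{definition}

This property implies relative smartness with the same parameters. It also implies competing with certified bounds on agnostic excess error, since such a bound holds in particular for noiseless data.

\begin{theorem}\label{thm:agnostic}
For every domain, finite label set $\Y$ and class $\cH\subseteq\Y^\X$, every learner that minimizes empirical error over $\cH$ is agnostically relatively $(2,\sigma_{\mathrm{ag}})$-smart, where
\[
\sigma_{\mathrm{ag}}(m,\eta)=\Big\lceil\frac{m^2}{\eta}+\frac{8m\ln|\Y|}{\eta^2}\Big\rceil .
\]
\end{theorem}
\begin{proof}
The output $\hat h$ satisfies $\E L(\hat h,S)\le\inf_hL(h,P)$. For an independent sample $S'$ it also satisfies $\E L(\hat h,S')=\E L(\hat h,P)$. Its expected excess error is therefore bounded by \eqref{eq:slow}. At $n=\sigma_{\mathrm{ag}}(m,\eta)$, the last two terms of \eqref{eq:slow} are each at most $\eta/2$.
\end{proof}

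\section{A Tractable Learner with Factor One}

Labels are binary from here on. An \emph{agnostic ERM oracle} maps a finite labeled multiset to some hypothesis in $\cH$ with the fewest mistakes on it. As in \cite{DP26b}, a query may depend on the test point.

\begin{theorem}\label{thm:playout}
There are two learners, each making one call to an agnostic ERM oracle per prediction and having no other access to $\cH$, such that for every binary class:
\begin{enumerate}
\item[(a)] the first is relatively $(1,O(m^2/\eta))$-smart;
\item[(b)] the second is agnostically relatively $(1,\sigma_{\mathrm{ag}})$-smart.
\end{enumerate}
\end{theorem}

Both learners are instances of Algorithm 1. Where the class leaves labels unconstrained, ERM may always guess wrongly, whereas a coin errs half of the time. Random playout hedges at such points. In the realizable case we first use half of the data to restrict the class, which lets us apply Proposition~\ref{prop:ghost}.

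\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1.} Input: a realizable sample $S_0$, possibly empty, a labeled sample $S_1$ of size $N-1$, and a test point $x$.
\begin{enumerate}
\item Draw $t$ uniformly from $\{0,\dots,N-1\}$. Form $\widetilde S_1$ by keeping the first $t$ labels of $S_1$ and replacing the others with fair coins. Draw one more fair coin $b$.
\item Call the oracle on $2N$ copies of $S_0$, two copies of $\widetilde S_1$ and one copy of $(x,b)$.
\item Output the value of the returned hypothesis at $x$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Formal Proof of Theorem~\ref{thm:playout}}

For $V\subseteq\cH$, let $R_N(V,\D)=\E\sup_{h\in V}\frac1N\sum_{j=1}^N\rho_jh(x_j)$, with the $x_j$ drawn independently from $\D$. The next lemma adapts the analysis of \cite{CFH97,CS11}.

\begin{lemma}\label{lem:playout}
Fix $S_0$, and let $V$ be the set of hypotheses consistent with it. If $P$ has marginal $\D$ and $S_1\sim P^{N-1}$, then Algorithm 1 has expected error at most $\inf_{h\in V}L(h,P)+R_N(V,\D)$.
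\end{lemma}
\begin{proof}
The multiplicities force the oracle to return a member of $V$ with the fewest mistakes on $\widetilde S_1$. If such minimizers take both values at $x$, the prediction is $b$.

Let $E_y$ be the least number of mistakes of a member of $V$ on $\widetilde S_1$ together with $(x,y)$. The difference $E_y-E_{1-y}$ is $-1$ if all minimizers predict $y$, is $1$ if none does, and is $0$ otherwise. So when the true label is $y$, the probability of error over $b$ is
\[
\tfrac12+\tfrac12(E_y-E_{1-y})=\tfrac12+E_y-\tfrac12(E_0+E_1).
\]
Let $\Phi_t$ be the expected least number of mistakes of a member of $V$ on $N$ draws from $P$, when all but $t$ labels are replaced with coins. Given $t$, the expected error is $\frac12+\Phi_{t+1}-\Phi_t$. Its average over $t$ is $\frac12+(\Phi_N-\Phi_0)/N$. Finally, $\Phi_N\le N\inf_{h\in V}L(h,P)$ and $\Phi_0=N/2-NR_N(V,\D)$.
\end{proof}

For (b), take $S_0$ empty and let $S_1$ be the whole sample. Lemma~\ref{lem:finite} with $\lambda=1$, Massart's lemma and Lemma~\ref{lem:birthday} give
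\begin{equation}\label{eq:rad}
R_N(\cH,\D)\le c(\D)+\frac{m^2}{2N}+\sqrt{\frac{2m\ln2}{N}}.
\end{equation}
This is at most $c(\D)+\eta$ when $N\ge\sigma_{\mathrm{ag}}(m,\eta)$.

For (a), split $2N-1$ examples labeled by $h^*$ so that $|S_0|=N$. Subtract $\sum_j\rho_jh^*(x_j)$, which has mean zero, and flip $\rho_j$ wherever $h^*(x_j)=1$. This shows that
\[
R_N(V,\D)=\E\sup_{h\in V}\frac1N\sum_j\rho_j\id[h(x_j)\ne h^*(x_j)].
\]
Drop the terms with $\rho_j=-1$, and average over $S_0$. If $\ell\ge1$ terms remain, the expected supremum of their sum is $\ell\,\psi(N,\ell)\le\ell\,\psi(\ell,\ell)\le2c(\D)\ell+Cm^2$, by Proposition~\ref{prop:ghost}. The final bound also holds for $\ell=0$. Since $\E\ell=N/2$ and $h^*\in V$, the error is at most $c(\D)+Cm^2/N$. Take $N=\lceil Cm^2/\eta\rceil$. \hfill$\square$

\begin{corollary}
Let $\epsilon^*(\D,m)$ be the infimum of $\epsilon(\D,m)$ over all certifiable rates. Then $\lim_{m\to\infty}\epsilon^*(\D,m)=\lim_{N\to\infty}R_N(\cH,\D)$ for every $\D$.
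\end{corollary}
\begin{proof}
By Jensen's inequality, $R_N=R_N(\cH,\D)$ is nonincreasing in $N$. Lemma~\ref{lem:playout} therefore shows that $\E_\rho\sup_h\frac1m\sum_j\rho_jh(x_j)$ is a sound certifier for the learner in (b). Together with \eqref{eq:rad}, this gives $\lim_NR_N\le\epsilon^*(\D,m)\le R_m$.
\end{proof}

\section{Matching Impossibility Results}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are an absolute constant $\gamma>0$ and binary classes $\cH_1,\cH_2,\cH_3$ on countable domains with the following properties.
\begin{enumerate}
\item[(a)] Some proper consistent learner for $\cH_1$ is not relatively $(\alpha,\sigma)$-smart for any $\alpha<2$ and any $\sigma$. If this learner is relatively $(2,\sigma)$-smart, then $\sigma(m,\eta)\ge\gamma m^2/\eta$ for all $m\ge2$ and $\eta<\gamma$.
\item[(b)] No learner for $\cH_2$ is relatively $(\alpha,\sigma)$-smart with $\alpha<1$. Every relatively $(1,\sigma)$-smart learner for $\cH_2$ has $\sigma(m,\eta)\ge\gamma m^2/\eta$ for all $m\ge2$ and $\eta<\gamma$.
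\item[(c)] For $\alpha\ge1$, every agnostically relatively $(\alpha,\sigma)$-smart learner for $\cH_3$ has $\sigma(m,\eta)\ge\gamma m/\eta^2$ whenever $\alpha2^{-m/2}\le\eta\le1/32$.
\end{enumerate}
\end{theorem}

A supervised learner can discard labels, so (b) also bounds the total sample size of semi-supervised learners. In particular, the $O(m^2/\eta)$ total sample size in \cite[Theorem 4.3]{DP26b} is optimal.

Parts (a) and (b) rest on one observation. Suppose that on some large set, all hypotheses but one have at most $r$ positive points. A marginal that is hard for this class must put substantial mass on $r$ points, and then $m$ samples collide with probability about $m^2/r$. This allows one to certify an advantage of that order over guessing. Sparse classes are paired with collision tests \cite{GR00} in \cite{DP26a,DP26b} as well. Here we use such a test when collisions are still rare.

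\subsection{Formal Proof of Theorem~\ref{thm:lower}}

The following lemma is proved in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:sparse}
There is an absolute constant $c_0>0$ with the following property. Let $m\ge2$ and $r\geq1$, let $Y\subseteq\X$ be finite with $|Y|\ge2m^2$, and let $f$ be a predictor. Suppose that each $h\in\cH$ either agrees with $f$ on $Y$ or equals $1$ on at most $r$ points of $Y$. Then some certifiable rate satisfies
\[
\epsilon(\D_Y,m)\le\frac12-\frac\theta{20}+\frac{m^2}{|Y|},\qquad\text{where }\theta=c_0\min\{1,m^2/r\}.
\]
\end{lemma}

In (a) and (b), the domain is a disjoint union of finite rows, and each hypothesis vanishes outside one row. Given $m\ge2$ and $\eta$, put $n=\sigma(m,\eta)$ and $r=2n+2$.

\paragraph{Part (a).}
For each pair of positive integers $u<N$, take a row of $N$ points. Include in $\cH_1$ the indicator of the row and the indicators of its subsets of size at most $u$. The learner returns the indicator of the positive training points if this is in $\cH_1$, and any consistent hypothesis otherwise.

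Let $Y$ be a row with $u=r$, and let the target $f$ be its indicator. The learner's error under $\D_Y$ is at least $1-n/|Y|$. Applying Lemma~\ref{lem:sparse} and letting $|Y|\to\infty$ gives
\[
1\le\alpha(1/2-\theta/20)+\eta .
\]
For $\alpha<2$ this fails when $\eta$ is small. For $\alpha=2$ it implies $\theta\le20\eta$. If $\eta<\gamma\le c_0/80$, the last inequality forces $n+1\ge c_0m^2/(40\eta)$, and hence $n\ge\gamma m^2/\eta$.

\paragraph{Part (b).}
We use graphs of polynomials as sets with small intersections, as in \cite{NW94}. For each $d\geq 1$ and each finite field $\FF$ of characteristic two with $|\FF|>2d$, take a row $\FF^2$ and a balanced map $\chi:\FF\to\{0,1\}$. For polynomials $u,v$ of degree less than $d$, let
\[
Y_{u,v}=\{(t,u(t)+t^dv(t)):t\in\FF\}.
\]
Include in $\cH_2$ the function $h_{u,v}$ that vanishes outside $Y_{u,v}$ and equals $\chi(v(t))$ at the point of $Y_{u,v}$ with first coordinate $t$.

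Take $d=n+1$. Distinct pairs $(u,v)$ give graphs with fewer than $2d=r$ common points. So Lemma~\ref{lem:sparse} applies to each $Y_{u,v}$, with $f=h_{u,v}$.

Now choose $u,v$ uniformly, and use the uniform marginal on $Y_{u,v}$ with target $h_{u,v}$. At any $d$ distinct values of $t$, the pairs $(u(t)+t^dv(t),v(t))$ are independent and uniform in $\FF^2$. If the first coordinate of the test point is absent from the training sample, its label is thus a fair coin given everything the learner sees. Some pair $(u,v)$ therefore forces error at least $\frac12(1-n/|\FF|)$. Letting $|\FF|\to\infty$ gives
\[
1/2\le\alpha(1/2-\theta/20)+\eta .
\]
This rules out $\alpha<1$. For $\alpha=1$ it gives $\theta\le20\eta$, and we conclude as in (a).

\paragraph{Part (c).}
Let the domain be the space of finitely supported sequences over $\FF_2$. Let $\cH_3$ consist of the parities $h_w(x)=\langle w,x\rangle$, with $w$ in the same space. A proper consistent learner is correct on the span of its sample, so $\id[x_m\notin\mathrm{span}(x_1,\dots,x_{m-1})]$ is a sound certifier for it.

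Let $\D$ be uniform on $\FF_2^d$, where $d=\lfloor m/2\rfloor$. The assumption on $\eta$ implies $d\ge5$. The certifier equals $1$ only if some parity on $\FF_2^d$ takes the values $0,\dots,0,1$ on the sample. Its mean is thus at most $2^{d-m}\le2^{-m/2}$. Consequently, with $n=\sigma(m,\eta)$ samples, the learner has expected excess error at most $2\eta$ on every distribution with marginal $\D$.

Choose $w\in\FF_2^d$ uniformly, and let each label agree with $h_w$ with probability $(1+\beta)/2$, where $\beta=32\eta$. The output $g$ has excess error $\beta\,\sd_\D(g,h_w)$. By Markov's inequality, $\sd_\D(g,h_w)\le1/4$ with probability at least $3/4$. By Parseval's identity, at most four parities are that close to $g$. Splitting on this event, as in Fano's inequality, gives
\[
\MI(w;g)\ge d\ln2-\Big(\ln2+\frac34\ln4+\frac d4\ln2\Big)\ge\frac d4\ln2 .
\]
For each $w$, one example has relative entropy at most $\beta^2$ with respect to a uniformly labeled example. So $\MI(w;g)\le n\beta^2$, and $n\ge d\ln2/(4096\eta^2)$. \hfill$\square$

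\section{AI Disclosure}
The results, proofs and text of this paper were produced by an AI model.

\appendix

\section{Missing Proof from Section~\ref{sec:main}}
\subsection{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}

First let $f=1$, and write $K_\mu=\KL(\mu\|\pi)$ and $K_\nu=\KL(\nu\|\D^{21})$. Consider the network in which a source feeds each point $x$ with capacity $\mu(x)$, each block $S$ feeds a sink with capacity $\nu(S)$, and each point is joined with infinite capacity to the blocks that contain it. Every flow extends to a coupling. By the max-flow min-cut theorem, some coupling therefore has
\[
\PP[X\text{ does not occur in }S]\le\max_{A\subseteq\Omega}\big(\mu(A)-\nu(S\text{ meets }A)\big).
\]
Fix $A$ and let $t=\D(A)$.

If $t\le1/10$, concavity gives $1-(1-t)^{21}\ge8t$. By \eqref{eq:hel}, we have $\mu(A)\le4t+2K_\mu$ and $\nu(S\text{ meets }A)\ge4t-K_\nu$.

If $t>1/10$, then $(1-t)^{20}\le1/8$. By \eqref{eq:hel}, we have $\nu(S\text{ misses }A)\le(1-t)/4+2K_\nu$ and $\mu(\Omega\setminus A)\ge(1-t)/4-K_\mu$.

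In both cases $\mu(A)-\nu(S\text{ meets }A)\le2K_\mu+2K_\nu$, which proves the lemma for $f=1$.

For general $f$, generate the pairs $(X_j,S_j)$ in order. At step $j$, use the above coupling of $\mu(\cdot\mid X_{<j})$ and $\nu(\cdot\mid S_{<j})$. The resulting sequences have laws $\mu$ and $\nu$. Summing the expected failure probabilities and applying the chain rule to each relative entropy completes the proof. \hfill$\square$

\section{Missing Proof from Section~\ref{sec:lower}}
\subsection{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

We first choose $c_0$. Suppose that a marginal $\Q$ gives mass at least $1/10$ to a set of at most $r$ points. Then $m$ draws hit this set at least $j=\max\{2,\lceil m/20\rceil\}$ times with probability at least $\PP[\mathrm{Bin}(m,1/10)\ge j]$. This is positive for each $m\ge2$ and tends to $1$, so it is bounded below by a positive absolute constant. By Maclaurin's inequality, $j$ independent draws from any distribution on at most $r$ points are distinct with probability at most
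\[
e^{-j(j-1)/(2r)}\le e^{-m^2/(1600r)} .
\]
Hence, for a suitable absolute $c_0\le1/10$, a sample from any such $\Q$ repeats a point with probability at least $\theta$.

Call a sample of size $m$ \emph{bad} if it repeats a point or leaves $Y$. The certifier outputs $1/2-\theta/20$ on samples of size $m$ that are not bad, and $1$ on all other inputs. Its mean under $\D_Y^m$ is at most $1/2-\theta/20+m^2/|Y|$.

The \emph{basic rule} outputs $f$ if $f$ fits the sample, and the zero function otherwise. Our learner follows the basic rule with probability $\theta/2$, and otherwise predicts by a fair coin. To verify soundness, fix a marginal $\Q$ and a target $h$. Let $b$ be the probability of a bad sample.

If $b\ge\theta$, the certifier has mean at least $1/2-\theta/20+\theta/2$. This exceeds the learner's error, which is at most $1/2+\theta/4$.

If $b<\theta$, then $\Q(\X\setminus Y)\le b<1/10$, and every set of at most $r$ points has mass below $1/10$. If $h$ agrees with $f$ on $Y$, the basic rule has error at most $b+\Q(\X\setminus Y)\le1/5$. Otherwise the zero function has error at most $1/5$. Writing $t=\sd_\Q(f,h)$, the basic rule then has error at most
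\[
\frac15+t(1-t)^m\le\frac15+\frac4{27}<\frac25 .
\]
In either case the learner's error is at most $1/2-\theta/20$, which is the smallest value of the certifier.

The certifier is thus sound. The rate that equals its mean at $(\D_Y,m)$ and equals $1$ elsewhere is certifiable. \hfill$\square$

\end{document}
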